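# Locating the Coherence Barrier in Expert Selection: Voting, Sampling, and Symplectic Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ of $n$ experts to reconstruct a target is NP-hard, but it becomes easy when the target is exactly sparse and the mutual coherence satisfies $(2k-1)\mu<1$. Su and Liu (2026) study a refinement of this condition for Top-$k$ routing under the name *Coherence Barrier*. We determine where the barrier lies for arbitrary algorithms. If $(2k-1)\mu\le1+\delta$ with $0<\delta\le1/2$, the supports of all $k$-sparse representations can be listed in time $n^{O(1+\log n/\log(1/\delta))}$, with no assumption on the coefficients. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor, even for deciding whether a representation exists. Polynomial-time recovery therefore extends to $\delta=n^{-\Omega(1)}$ and fails at $\delta=n^{-o(1)}$. We also give a quasi-polynomial algorithm whenever $k\mu$ is polylogarithmic, and prove NP-hardness at $\mu\le k^{-1+\gamma}$ for every fixed $\gamma>0$.

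## 1 Introduction

A Mixture-of-Experts (MoE) layer controls its cost by evaluating only $k$ of its $n$ experts on each token (Shazeer et al., 2017). Su and Liu (2026) model this choice as Sparse Subset Selection (SSS), which is NP-hard in general (Natarajan, 1995). Their Theorem 5.3 shows that Top-$k$ selection recovers the support of an exactly sparse target when
$$\alpha_{\min}>\kappa\,\alpha_{\max}+2\varepsilon,\qquad \kappa:=(2k-1)\mu. \tag{1}$$
Here $\mu$ is the mutual coherence, $\alpha_{\min}$ and $\alpha_{\max}$ are the extreme nonzero coefficient magnitudes, and $\varepsilon$ is the score error. Condition (1) forces $\kappa<1$.

The sparse approximation literature stops at essentially the same point. For $\kappa<1$, basis pursuit and orthogonal matching pursuit (OMP) succeed for all coefficients (Donoho & Elad, 2003; Tropp, 2004). At $\kappa=1$, uniqueness can fail (Cai et al., 2010). OMP started from $g$ correct atoms succeeds if $\mu<1/(2k-g-1)$ (Herzet et al., 2013). Trying all starting sets handles $\kappa\le1+\delta$ in time $n^{O(1+\delta k)}$, which is polynomial only for $\delta=O(1/k)$. Dragotti and Lu (2014) pass the uniqueness threshold for special pairs of bases. Abo Khamis et al. (2014) study list sizes for general dictionaries and ask for algorithms.

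Known hardness results start much higher. Çivril (2017) proves NP-hardness at every constant coherence and, under the Unique Games Conjecture, constant-factor inapproximability at $\mu=k^{-1+\gamma}$. Lin et al. (2026) prove a conditional lower bound in terms of a different parameter, the restricted condition number. Two questions remain:

***Can exact selection be carried out efficiently beyond $\kappa=1$ for every dictionary?***

***At what coherence does every efficient selection rule fail?***

We answer both questions. The table summarizes the complexity of exact selection, with $\gamma>0$ and $C>1$ fixed. The two $\Theta$ bounds assume the Exponential Time Hypothesis (ETH).

| Promise | Complexity | Reference |
|---|---|---|
| $\kappa<1$ | polynomial | known |
| $\kappa\le1+n^{-\gamma}$ | polynomial | Theorem 3.1 |
| $\kappa\le1+\delta$, with $\delta=n^{-o(1)}\le\frac12$ | $n^{\Theta(\log n/\log(1/\delta))}$ | Corollary 4.2, Theorem 5.1 |
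| $\kappa\le C$ | $n^{\Theta(\log n)}$ | Theorems 4.1, 5.1 |
| $\kappa\le(\log n)^{C}$ | at most quasi-polynomial | Theorem 4.1 |
| $\kappa\le k^{\gamma}$ | NP-hard | Theorem 5.2 |

## 2 Preliminaries

This section fixes the selection problem and records two standard tools. Logarithms are to base 2.

### 2.1 Exact Expert Selection

Let $\mathbf E=[e_1,\dots,e_n]\in\mathbb Q^{d\times n}$ have unit columns, the expert outputs at a fixed input. Write $G=\mathbf E^\top\mathbf E$ and $\mu=\max_{i\ne j}|G_{ij}|$. Let $G_T$ be the principal submatrix on $T\subseteq[n]$.

**Definition 2.1 (Exact SSS).** Given $\mathbf E$, a target $y\in\mathbb Q^d$ and a budget $1\le k<n$, a *$k$-sparse representation* is a vector $\alpha\in\mathbb R^n$ with $\mathbf E\alpha=y$ and $\|\alpha\|_0\le k$. *Exact SSS* asks us to find one or report that none exists.

We write $L$ for the bit length of the input. The abstract and the table suppress factors $\operatorname{poly}(L)$. For $0<\delta\le1/2$, put
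$$\lambda:=\frac{\log n}{\log(1/\delta)}.$$
ETH asserts that, for some $c_0>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{c_0N})$ (Impagliazzo & Paturi, 2001).

### 2.2 Two Standard Tools

**Threshold sets.** Let $V\subseteq\mathbb R^n$ be an $r$-dimensional subspace with a given rational basis. The sets $\{j:|w_j|>1\}$, for $w\in V$, are determined by the faces of the arrangement of hyperplanes $w_j=\pm1$ in $V$. There are $n^{O(r)}$ faces. They can be listed with $n^{O(r)}$ linear programs by inserting one hyperplane at a time.

**Rational realization.** Every positive semidefinite rational quadratic form $Q(\alpha,\tau)$ can be written in polynomial time as $\|\mathbf E\alpha-\tau y\|_2^2$ with $\mathbf E$ and $y$ rational. Indeed, symmetric elimination writes $Q$ as a sum of squares of rational linear forms with positive rational weights. Each weight $a/b=ab/b^2$ is a sum of $O(\log(2ab))$ rational squares, by the binary expansion of $ab$. We may therefore specify an instance by giving $Q$.

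## 3 Crossing the Barrier: From Greedy Selection to Voting

In this section, we recover supports when $\kappa$ slightly exceeds one. A target may now have several representations, so the algorithm returns a list. It works from signed scores $s$ that approximate $\mathbf E^\top y$.

**Theorem 3.1 (Support Recovery Beyond the Coherence Barrier).** *Let $0<\delta\le10^{-4}$ be rational and suppose $(2k-1)\mu\le1+\delta$. Given $\mathbf E$, $k$, $\delta$ and $s\in\mathbb Q^n$, a deterministic algorithm runs in time $(2n)^{4\lambda+1}\operatorname{poly}(L)$ and lists sets of size at most $k$. The list contains the support of every nonzero $\alpha$ with*
$$\|\alpha\|_0\le k,\qquad \|s-G\alpha\|_\infty\le\delta\,\alpha_{\min}.$$

*Proof.* See Appendix A. ∎

With $s=\mathbf E^\top y$, solving a linear system on each listed set solves Exact SSS. In contrast to (1), the ratio $\alpha_{\max}/\alpha_{\min}$ plays no role.

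To measure the gain, let $k_0=(1+1/\mu)/2$ be the classical budget limit, and suppose $n$ is polynomial in $k_0$. Guessing starting atoms for OMP reaches $k_0+O(1)$ in polynomial time. Theorem 3.1 reaches $k_0+k_0^{1-\gamma}$ for every fixed $\gamma>0$.

The proof exploits the first mistake of OMP. Near the threshold, a mistake forces the residual coefficients to be almost equal in magnitude. A random correct expert then distinguishes at least half of the support from the high-scoring wrong experts, with error probability $O(\delta)$ per candidate. A majority of $O(1+\lambda)$ voters removes all errors, and we try every choice of voters. Enumerating small samples in this way goes back to Arora et al. (1995).

## 4 Far Beyond the Barrier: Quasi-Polynomial Selection

In this section, we allow any value of $k\mu$. Sets of $k$ experts may now be ill-conditioned or linearly dependent.

**Theorem 4.1 (Selection at Arbitrary Coherence).** *Let $\Lambda=\max\{1,\lceil k\mu\rceil\}$. A deterministic algorithm runs in time $n^{O(\Lambda^8\log n)}\operatorname{poly}(L)$ and lists sets of size at most $k$, including the support of every $k$-sparse representation of $y$.*

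*Proof.* See Appendix B. ∎

We estimate interference between experts by Maurey's sampling method (Pisier, 1981), which Barman (2015) used algorithmically. Sampling reveals only the largest remaining coefficients, so the main task is to bound the number of rounds independently of the coefficient sizes and the conditioning. The argument is related in spirit to the treatment of a few small eigenvalues by Kelner et al. (2023) and to the eluder dimension of Russo and Van Roy (2013).

**Corollary 4.2 (Upper Bound near the Barrier).** *For rational $0<\delta\le1/2$, Exact SSS with $\kappa\le1+\delta$ is solvable in time $n^{O(1+\lambda)}\operatorname{poly}(L)$.*

*Proof.* For $\delta\le10^{-4}$, use Theorem 3.1. Otherwise $\lambda=\Theta(\log n)$ and $\Lambda\le2$, so Theorem 4.1 applies. ∎

## 5 The Computational Barrier: From P to NP-Hard

In this section, we show that the exponent in Corollary 4.2 is optimal, and then locate the onset of NP-hardness.

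### 5.1 A Matching Lower Bound

**Theorem 5.1 (Optimality of the Exponent).** *Assume ETH. There is a constant $c>0$ with the following property. Let $\delta(n)$ be nonincreasing, with $1/\delta(n)\ge2$ an integer computable in time $\operatorname{poly}(n)$, and suppose $\lambda(n)\to\infty$. Then no algorithm decides Exact SSS under the promise $\kappa\le1+\delta(n)$ in time $n^{c\lambda(n)}\operatorname{poly}(L)$. This holds even if every $k$-sparse representation is promised to have exactly $k$ nonzero entries, all equal to one.*

*Proof.* See Appendix C. ∎

Thus equal coefficients and exact scores, the most favorable case of (1), already give hard instances at $\kappa\le1+o(1)$. The bound also applies to recovery when a representation is promised to exist, since one can run a recovery algorithm with a time limit and check its output.

The hard instances use the equiangular lines of a symplectic polar graph, an instance of the classical passage from graphs to equiangular lines (van Lint & Seidel, 1966). We identify their sparsest representations with Lagrangian subspaces through the equality case of the uncertainty principle of Donoho and Stark (1989). Fickus and Lake (2023) give a related description of regular simplices in symplectic frames. We then encode a formula by deleting experts.

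### 5.2 The Onset of NP-Hardness

**Theorem 5.2 (Intractability at Small Coherence).** *For every fixed $\gamma>0$, Exact SSS is NP-hard under the promise $\kappa\le k^\gamma$. Hence, unless $\mathrm P=\mathrm{NP}$, the optimal $k$-sparse residual cannot be approximated within any factor in polynomial time when $\mu\le k^{-1+\gamma}$.*

*Proof.* See Appendix D. ∎

Compared with Çivril (2017), this removes the Unique Games assumption and excludes every approximation factor. A fixed positive power is needed: for $\kappa=n^{o(1)}$, Theorem 4.1 runs in time $2^{n^{o(1)}}\operatorname{poly}(L)$, so NP-hardness in that range would contradict ETH.

## 6 Conclusion and Discussion

### 6.1 Conclusion

The loss of uniqueness, the loss of polynomial time, and the onset of NP-hardness occur at three different coherence levels. Uniqueness ends at $\kappa=1$. Under ETH, polynomial time ends at $\kappa=1+n^{-o(1)}$, while NP-hardness requires $\kappa$ to grow polynomially.

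### 6.2 Discussion

Theorem 5.1 supports the view of Su and Liu (2026) that expert geometry limits routing. Under ETH, no polynomial-time router can improve the constant in the condition $\mu<1/(2k-1)$ in the worst case, even with access to every expert output and the target.

## Limitations and Future Work

Our algorithms use the Gram matrix and signed scores, so they need more information and computation than a Top-$k$ gate. They concern exactly sparse targets in the reconstruction model, and we make no claim about trained networks. Theorem 3.1 tolerates only small score errors, and Theorem 4.1 assumes exact data. We have not optimized the constant $10^{-4}$ or the power $\Lambda^8$. We do not know whether $\log n$ can be replaced by $\log k$ in the exponents when $n$ is superpolynomial in $k$.

## References

- Abo Khamis, M., Gilbert, A. C., Ngo, H. Q., and Rudra, A. Sparse approximation, list decoding, and uncertainty principles. arXiv:1404.5190, 2014.
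- Arora, S., Karger, D., and Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *STOC*, 1995.
- Barman, S. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.
- Cai, T. T., Wang, L., and Xu, G. Stable recovery of sparse signals and an oracle inequality. *IEEE Trans. Inf. Theory*, 2010.
- Çivril, A. Sparse approximation is provably hard under coherent dictionaries. arXiv:1702.02885, 2017.
- Donoho, D. L. and Elad, M. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS*, 2003.
- Donoho, D. L. and Stark, P. B. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 1989.
- Dragotti, P. L. and Lu, Y. M. On sparse representation in Fourier and local bases. *IEEE Trans. Inf. Theory*, 2014.
- Fickus, M. and Lake, E. C. Doubly transitive equiangular tight frames that contain regular simplices. arXiv:2302.08879, 2023.
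- Herzet, C., Soussen, C., Idier, J., and Gribonval, R. Exact recovery conditions for sparse representations with partial support information. *IEEE Trans. Inf. Theory*, 2013.
- Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.
- Kelner, J. A., Koehler, F., Meka, R., and Rohatgi, D. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.
- Lin, H., Mirrokni, V., and Woodruff, D. P. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- Natarajan, B. K. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- Shazeer, N., et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. *ICLR*, 2017.
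- Su, Y. and Liu, Y. Towards a unified theory of MoE: Variational inference, entropy, and orthogonality. arXiv:2601.03577, 2026.
- Tropp, J. A. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory*, 2004.
- van Lint, J. H. and Seidel, J. J. Equilateral point sets in elliptic geometry. *Indag. Math.*, 1966.

## Appendix A. Proof of Theorem 3.1

Set
$$\bar\mu=\frac{1+\delta}{2k-1},\qquad \nu=\frac{\bar\mu}{1+\bar\mu}=\frac{1+\delta}{2k+\delta},\qquad B=I-\frac{G}{1+\bar\mu}.$$
Every entry of $B$, including the diagonal entries, has magnitude at most $\nu$. Since $k\nu\le(1+\delta)/2<1$, the matrix $G_T$ is invertible whenever $|T|\le k$.

### A.1 The Algorithm

For $|T|\le k$, let $a(T)\in\mathbb R^n$ equal $G_T^{-1}s_T$ on $T$ and zero elsewhere. Define
$$c(T)=\frac{s-Ga(T)}{1+\bar\mu}.$$
This vector vanishes on $T$. A *greedy step* adds the least index $j\notin T$ maximizing $|c_j(T)|$. The *greedy path* from $T$ consists of $T$ and the sets produced by repeated greedy steps, up to size $k$.

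Put $t=\lfloor4\lambda\rfloor+1$. The algorithm has two stages.

1. List every set on the greedy path from $\varnothing$.
2. For each $T$ on that path with $|T|<k$, put $c=c(T)$ and
$$\mathcal C=\{j:|c_j|\ge(1-18\delta)\|c\|_\infty\}.$$
For each sequence $(i_1,\sigma_1),\dots,(i_t,\sigma_t)\in[n]\times\{\pm1\}$, form
$$T'=\{j\in\mathcal C:\ \sigma_\ell\,c_jB_{ji_\ell}>0\text{ for more than }t/2\text{ values of }\ell\}.$$
If $|T'|\le k$, list every set on the greedy path from $T'$.

The running time is $(2n)^t\operatorname{poly}(L)$.

### A.2 The Structure of a Greedy Failure

Fix $\alpha$ as in the theorem, with support $S$. Call $T\subsetneq S$ a *failure* if the greedy step from $T$ adds an index outside $S$. A greedy path that starts inside $S$ and meets no failure passes through $S$.

Let $T$ be any failure, and put $c=c(T)$ and $x=\alpha-a(T)$. The vector $x$ is supported on $S$ and agrees with $\alpha$ on $S\setminus T$. Hence $\|x\|_\infty\ge\alpha_{\min}$, and
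$$c=x-Bx+\xi,\qquad\|\xi\|_\infty\le\delta\|x\|_\infty. \tag{2}$$
Rescale $c$, $x$ and $\xi$ so that $\|x\|_\infty=1$. This changes neither $\mathcal C$ nor the sets $T'$. With $\beta=\nu\|x\|_1$, we have
$$\|Bx\|_\infty\le\beta\le\frac{1+\delta}2.$$

Since $T$ is a failure and $c$ vanishes on $T$, the maximum of $|c_j|$ is attained outside $S$. Apply (2) at that coordinate and at a coordinate with $|x_i|=1$. This gives
$$\frac{1-3\delta}2\le1-\beta-\delta\le\|c\|_\infty\le\beta+\delta\le\frac{1+3\delta}2. \tag{3}$$
In particular, $\beta\ge1/2-\delta$, so
$$\|x\|_1=\frac\beta\nu\ge\frac{1-2\delta}{1+\delta}\,k\ge(1-3\delta)k. \tag{4}$$

We draw two consequences. First, for $i\in T$ we have $c_i=0$, so (2) gives $|x_i|\le(1+3\delta)/2$. Thus $\|x\|_1\le k-|T|(1-3\delta)/2$. By (4),
$$\text{every failure satisfies}\quad |T|\le\frac{6\delta k}{1-3\delta}<\frac k2. \tag{5}$$
Second, let $S'=\{i:|x_i|\ge1-6\delta\}\subseteq S$. Then $\|x\|_1\le k-6\delta(k-|S'|)$, and (4) gives
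$$|S'|\ge k/2. \tag{6}$$

### A.3 The Vote

If the greedy path from $\varnothing$ meets no failure, Stage 1 lists $S$. Otherwise let $T$ be the failure on that path, and keep the notation above. Write $\tau_j=\operatorname{sgn}c_j$.

For $i\in S'$, (2) and (3) give
$$\operatorname{sgn}(x_i)\,c_i\ge1-6\delta-\beta-\delta\ge\frac{1-15\delta}2\ge(1-18\delta)\|c\|_\infty.$$
Therefore $i\in\mathcal C$ and $\tau_i=\operatorname{sgn}x_i$. Moreover,
$$\tau_i(Bx)_i\ge|x_i|-|c_i|-\delta\ge\frac{1-17\delta}2. \tag{7}$$
For $j\in\mathcal C\setminus S$ we have $x_j=0$, so
$$-\tau_j(Bx)_j\ge|c_j|-\delta\ge\frac{(1-18\delta)(1-3\delta)}2-\delta\ge\frac{1-23\delta}2. \tag{8}$$

Draw an index $J$ with $\Pr(J=i)=|x_i|/\|x\|_1$, and define
$$X_j=\tau_j\operatorname{sgn}(x_J)B_{jJ}/\nu\in[-1,1].$$
Its mean is $\tau_j(Bx)_j/\beta$. By (7), (8) and $\beta\le(1+\delta)/2$, this mean is at least $1-24\delta$ on $S'$ and at most $-1+24\delta$ on $\mathcal C\setminus S$. Markov's inequality for $1\mp X_j$ yields
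$$\Pr(X_i\le0)\le24\delta\quad(i\in S'),\qquad\Pr(X_j>0)\le24\delta\quad(j\in\mathcal C\setminus S).$$

Let $i_1,\dots,i_t$ be independent copies of $J$, and put $\sigma_\ell=\operatorname{sgn}x_{i_\ell}$. An index of $S'$ is omitted from $T'$, or an index of $\mathcal C\setminus S$ is included, only if at least $t/2$ of its votes are wrong. For each index, this has probability at most
$$2^t(24\delta)^{t/2}=(96\delta)^{t/2}\le\delta^{t/4}<1/n,$$
where we used $96\sqrt\delta\le1$ and $t>4\lambda$.

By the union bound, some enumerated sequence gives $S'\subseteq T'\subseteq S$. By (6), $|T'|\ge k/2$. By (5), the greedy path from $T'$ meets no failure, so Stage 2 lists $S$. ∎

## Appendix B. Proof of Theorem 4.1

Put $A=G-I$, whose entries have magnitude at most $\Lambda/k$. Set
$$R=5\Lambda^2,\qquad\theta=\frac{k}{100\Lambda^4},\qquad t=288\Lambda^4\lceil\log(2n)\rceil.$$

### B.1 Removing Known Experts

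**Lemma B.1.** *For each $T$ with $|T|\le k$, one can compute in polynomial time a subspace $V_T\subseteq\mathbb R^n$ of dimension at most $R$ with the following property. Whenever $\mathbf Eh\in\operatorname{span}(y)$, there is a vector $v$ such that*
$$v_{T^c}=h_{T^c},\qquad\|v\|_1\le3\Lambda\|h_{T^c}\|_1,\qquad Gv\in V_T.$$

*Proof.* Since $\|G_T-I\|_F^2\le\Lambda^2$, the matrix $G_T-\frac12I$ has at most $4\Lambda^2$ negative eigenvalues. Diagonalize it by a rational congruence, and let $P\subseteq\mathbb R^T$ be spanned by the basis vectors with nonnegative diagonal entries. By Sylvester's law of inertia, $P$ has codimension at most $4\Lambda^2$ in $\mathbb R^T$. Extending its vectors by zero, we have $\|\mathbf Ep\|_2^2\ge\frac12\|p\|_2^2$ for $p\in P$.

Let $\Pi$ be the orthogonal projector onto $\mathbf EP$, and define
$$V_T=\mathbf E^\top(I-\Pi)\operatorname{span}\bigl(\{y\}\cup\{e_i:i\in T\}\bigr).$$
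Since $(I-\Pi)\mathbf E$ vanishes on $P$, we have $\dim V_T\le4\Lambda^2+1\le R$.

Let $g$ equal $h$ outside $T$ and zero on $T$. Write $\Pi\mathbf Eg=\mathbf Ep$ with $p\in P$. The supports of $p$ and $g$ are disjoint, so
$$\frac{\|p\|_1^2}{2k}\le\|\mathbf Ep\|_2^2=\langle\mathbf Ep,\mathbf Eg\rangle\le\frac\Lambda k\|p\|_1\|g\|_1.$$
Thus $\|p\|_1\le2\Lambda\|g\|_1$, and $v=g-p$ has the first two properties. Finally, $\mathbf Eg$ lies in the span of $y$ and the experts in $T$. Hence $Gv=\mathbf E^\top(I-\Pi)\mathbf Eg\in V_T$. ∎

### B.2 The Algorithm

We explore a tree whose nodes are pairs $(T,Z)$ of accepted and rejected index sets. The root is $(\varnothing,\varnothing)$, and we list $T$ at every node.

Call $j\notin T\cup Z$ a *peak* if some $h\in\mathbb R^n$ satisfies
$$\mathbf Eh\in\operatorname{span}(y),\quad h_Z=0,\quad h_j=1,\quad\|h_{T^c}\|_\infty\le1,\quad\|h_{T^c}\|_1\le\theta. \tag{9}$$
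This can be tested by linear programming. Children are generated by one of two moves.

- **Branching.** If a peak exists, let $j$ be the least one. The children are $(T\cup\{j\},Z)$ and $(T,Z\cup\{j\})$.
- **Sampling.** Otherwise, for each sequence $(i_\ell,\sigma_\ell)_{\ell\le t}$ in $[n]\times\{\pm1\}$, put $z=\sum_\ell\sigma_\ell A_{\cdot i_\ell}$. Enumerate the sets $U=\{j\notin T:|w_j|>1\}$ for $w\in V_T+\operatorname{span}(z)$. Each such set with $|U|>\theta/2$ gives a child $(T\cup U,Z)$.

Children with $|T|>k$ or $|Z|\ge2R$ are discarded.

A path has at most $k+2R$ moves. Fewer than $2R$ of them enlarge $Z$, and at most $2k/\theta=200\Lambda^4$ are sampling moves. By Section 2.2, a sampling move has at most $(2n)^tn^{O(R)}$ children. A node is determined by its depth, the positions of the moves that enlarge $Z$, and the choices at sampling moves. Since $\Lambda\le k<n$, the number of nodes is at most
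$$(k+2R+1)^{2R+1}\bigl((2n)^tn^{O(R)}\bigr)^{200\Lambda^4}=n^{O(\Lambda^8\log n)}.$$
The computations at a node use only the original input and $(T,Z)$, so all bit lengths are polynomial. This proves the time bound.

### B.3 Correctness

Fix a $k$-sparse representation $\alpha$ with support $S$. Call $(T,Z)$ *consistent* if $T\subseteq S$ and $Z\cap S=\varnothing$. The root is consistent and the tree is finite. It therefore suffices to show that every consistent node with $T\ne S$ has a consistent child that is not discarded.

**Branching.** One of the two children is consistent. It can be discarded only if its rejected set has $2R$ elements. Suppose so, and let $j_1,\dots,j_{2R}\notin S$ be these elements in order of rejection. Let $h^1,\dots,h^{2R}$ be their witnesses in (9).

All accepted sets along the path lie in $S$. Hence $\|h^a_{S^c}\|_\infty\le1$ and $\|h^a_{S^c}\|_1\le\theta$ for each $a$. The $2R\times2R$ matrix $H_{ab}=h^a_{j_b}$ is upper triangular with unit diagonal, so
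$$\det H=1,\qquad\|H\|_F^2\le4R^2.$$

Apply Lemma B.1 to $h^a$ with the set $S$, obtaining $v^a$. Then $Gv^a\in V_S$, and for $j\notin S$,
$$|(Gv^a)_j-h^a_j|=|(Av^a)_j|\le\frac\Lambda k\cdot3\Lambda\theta=\frac3{100\Lambda^2}=:\eta.$$
Thus $H$ is within Frobenius distance $2R\eta$ of a matrix of rank at most $R$. By the Eckart–Young theorem, the squares of its $R$ smallest singular values sum to at most $4R^2\eta^2$. The squares of the other $R$ sum to at most $4R^2$. Applying the arithmetic–geometric mean inequality to each group gives
$$1=(\det H)^2\le(4R)^R(4R\eta^2)^R=(4R\eta)^{2R}=(3/5)^{2R},$$
a contradiction.

**Sampling.** Put $\rho=\|\alpha_{T^c}\|_1>0$, and let $j\in S\setminus T$ maximize $|\alpha_j|$. The vector $\alpha/\alpha_j$ satisfies the first four conditions of (9). Since no peak exists, it violates the last one. Therefore
$$\|\alpha_{T^c}\|_\infty<\rho/\theta. \tag{10}$$

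Apply Lemma B.1 to $\alpha$ with the set $T$, obtaining $v\ne0$. Draw $i_1,\dots,i_t$ independently with probabilities $|v_i|/\|v\|_1$, and put $\sigma_\ell=\operatorname{sgn}v_{i_\ell}$. The variables $\|v\|_1\sigma_\ell A_{ji_\ell}$ have mean $(Av)_j$ and magnitude at most $3\Lambda^2\rho/k$. For each $j$, Hoeffding's inequality gives
$$\Pr\left(\left|\frac{\|v\|_1}{t}z_j-(Av)_j\right|>\frac\rho{4k}\right)\le2\exp\left(-\frac t{288\Lambda^4}\right)<\frac1n.$$
Choose a sequence for which none of these $n$ events occurs, and set
$$w=\frac{4k}\rho\left(Gv-\frac{\|v\|_1}tz\right)\in V_T+\operatorname{span}(z).$$
Since $Gv=v+Av$, we have $|w_j-4k\alpha_j/\rho|\le1$ for all $j\notin T$.

The corresponding set $U$ therefore lies in $S\setminus T$ and contains every $j\notin T$ with $|\alpha_j|>\rho/(2k)$. Those indices carry $\ell_1$ mass at least $\rho/2$. By (10), there are more than $\theta/2$ of them. Hence $(T\cup U,Z)$ is a consistent child and is not discarded. ∎

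## Appendix C. Proof of Theorem 5.1

### C.1 The Symplectic Dictionary

Let $q$ be an odd prime and $m\ge2$. Equip $W=\mathbb F_q^m\times\mathbb F_q^m$ with the form
$$\omega\bigl((u,v),(u',v')\bigr)=u\cdot v'-v\cdot u'.$$
A *point* is a one-dimensional subspace of $W$. A subspace on which $\omega$ vanishes has dimension at most $m$, and it is *Lagrangian* if its dimension equals $m$. Every Lagrangian contains exactly $k=(q^m-1)/(q-1)$ points.

**Lemma C.1.** *In time $q^{O(m)}$, one can construct a rational dictionary with one unit column per point, and a rational target, such that:*

1. *$(2k-1)\mu<1+1/(q-1)$;*
2. *the $k$-sparse representations of the target are exactly the indicator vectors of the point sets of Lagrangians.*

*Proof.* Let $\chi(a)=\exp(2\pi\mathrm ia/q)$, and define an operator on $\mathbb C^W$ by
$$(Ff)(w)=q^{-m}\sum_{w'\in W}\chi(\omega(w,w'))f(w').$$
It is Hermitian because $\omega$ is antisymmetric, and $F^2=I$ by orthogonality of characters. Hence $I-F\succeq0$.

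Given real coefficients $(\alpha_p)$ and $\tau\in\mathbb R$, define $f(0)=\tau$ and $f(w)=\alpha_p$ for nonzero $w\in p$. Put $r=q^{m-1}$ and $\mu=1/(2r-1)$, and consider the positive semidefinite form
$$Q(\alpha,\tau)=\frac{2r\mu}{q-1}\langle f,(I-F)f\rangle+\mu\Bigl(1-\frac2q\Bigr)\Bigl(\sum_p\alpha_p-k\tau\Bigr)^2.$$
Write $p\perp p'$ if $\omega$ vanishes on $p\times p'$, and note that $p\perp p$. We have
$$\sum_{w\in p\setminus0}\ \sum_{w'\in p'\setminus0}\chi(\omega(w,w'))=(q-1)\bigl(q\,\mathbf 1\{p\perp p'\}-1\bigr).$$
The entries of $F$ in the row and column of $0$ equal $q^{-m}$. It follows that $Q$ is rational. Realize it as $\|\mathbf E\alpha-\tau y\|_2^2$ using Section 2.2. The same identity gives
$$G_{pp'}=\mu\bigl(2r\,\mathbf 1\{p=p'\}-2\cdot\mathbf 1\{p\perp p'\}+1\bigr).$$
The diagonal entries are $1$, and all other entries are $\pm\mu$. Since $k-r=(r-1)/(q-1)$,
$$(2k-1)\mu=1+\frac{2(r-1)}{(q-1)(2r-1)}<1+\frac1{q-1}.$$

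For the second claim, set $\tau=1$. If $\alpha$ indicates the points of a Lagrangian $M$, then $f=\mathbf 1_M$. Since $M=M^\perp$ and $|M|=q^m$, we have $Ff=f$. Also $\sum_p\alpha_p=k$, so $Q(\alpha,1)=0$.

Conversely, suppose $Q(\alpha,1)=0$ and $\|\alpha\|_0\le k$. Then $Ff=f$, and the support $M$ of $f$ has at most $1+(q-1)k=q^m$ elements. Therefore
$$\|f\|_\infty=\|Ff\|_\infty\le q^{-m}\|f\|_1\le\|f\|_\infty.$$
Equality forces $|M|=q^m$ and $|f|=|f(0)|=1$ on $M$.

For $w\in M$, the unit-modulus number $f(w)$ is now the average of the unit-modulus numbers $\chi(\omega(w,w'))f(w')$ over $w'\in M$. These must all equal $f(w)$. The term $w'=0$ equals $1$, so $f=1$ on $M$ and $\omega$ vanishes on $M\times M$. The span of $M$ thus has at most $q^m$ elements. It equals $M$, which is therefore Lagrangian. ∎

The graph of every symmetric $m\times m$ matrix is Lagrangian. This dictionary has $n<q^{2m}$ experts, so its target has at least $q^{m^2/2}\ge n^{m/4}$ representations. With $\delta=1/(q-1)$ we have $\lambda\le4m$, giving at least $n^{\lambda/16}$ supports. Thus the list-size exponent in Theorem 3.1 is optimal up to a constant factor, without any complexity assumption.

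### C.2 Encoding a Formula

Let $\varphi$ be a 3-CNF formula with $N\le b^2\lfloor\log q\rfloor$ variables. Divide the variables into $b$ groups of size at most $b\lfloor\log q\rfloor$. Encode the assignments of each group injectively as vectors in $\mathbb F_q^b$.

Call $(z_1,z_2,z_3)$ *admissible* for $(i_1,i_2,i_3)\in[b]^3$ if:

- each $z_h$ encodes an assignment of group $i_h$;
- $z_h=z_{h'}$ whenever $i_h=i_{h'}$;
- these assignments satisfy every clause whose variables all lie in those groups.

Take $m=6b$, and divide the coordinates of $\mathbb F_q^m$ into six blocks of size $b$. For $h\le3$, call blocks $h$ and $h+3$ *partners*. Let $u_{h,i}$ be the $i$th basis vector of block $h$. From the dictionary of Lemma C.1, delete the point spanned by $(u,v)\ne0$ in each of the following cases:

- (a) $u=0$;
- (b) $u=u_{h,i}$ for some $h\le6$, and $v$ is not supported in the partner of block $h$;
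- (c) $u=u_{1,i_1}+u_{2,i_2}+u_{3,i_3}$, and blocks $4,5,6$ of $v$ are not admissible for $(i_1,i_2,i_3)$.

By Lemma C.1, the remaining $k$-sparse representations are the indicators of Lagrangians that contain no deleted point.

A Lagrangian avoids (a) exactly when it has the form $\{(u,Xu):u\in\mathbb F_q^m\}$ with $X$ symmetric. It then avoids (b) exactly when
$$X=\begin{pmatrix}0&Y^\top\\Y&0\end{pmatrix},\qquad Y=\operatorname{diag}(Y_1,Y_2,Y_3),\qquad Y_h\in\mathbb F_q^{b\times b}.$$
It also avoids (c) exactly when, for every $(i_1,i_2,i_3)$, the respective columns of $Y_1,Y_2,Y_3$ form an admissible triple.

The triples $(i,i,i)$ force $Y_1=Y_2=Y_3$ and force the columns to encode an assignment. Each clause involves at most three groups, so this assignment satisfies $\varphi$. Conversely, a satisfying assignment gives matrices for which all triples are admissible. The $k$-sparse representations are therefore in bijection with the satisfying assignments, and each has exactly $k$ nonzero entries, all equal to one.

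### C.3 Choice of Parameters

Put $g(n)=\lambda(n)\log n=(\log n)^2/\log(1/\delta(n))$. Then $g(2)\le1$ and $g(n)\to\infty$. Since $\delta$ is nonincreasing, $g(n)\le4g(n-1)$ for $n\ge3$.

Given a formula with a large number $N$ of variables, let $n\ge2$ be least with $g(n)\ge1250N$. Then $g(n)\le5000N$. As $\lambda(n)\to\infty$, we get $\log n=o(N)$. A search with constant-factor approximations to $g$ would serve equally well, changing only the constant $5000$.

By Bertrand's postulate, choose a prime $q$ with $1/\delta(n)<q\le2/\delta(n)$. This prime is odd, and
$$\frac1{q-1}\le\delta(n),\qquad\log q\le2\log\frac1{\delta(n)}.$$
Set $b=\lfloor\log n/(12\log q)\rfloor$. For large $N$, we have $b\ge\lambda(n)/25$, and hence
$$b^2\lfloor\log q\rfloor\ge\frac{\lambda(n)^2}{625}\cdot\frac12\log\frac1{\delta(n)}=\frac{g(n)}{1250}\ge N.$$

The construction of Section C.2 therefore applies. Both its number of experts and its budget $k$ are less than $q^{12b}\le n$. Pad it to exactly $n$ experts with orthonormal columns in new coordinates, where the target is zero. These columns have coefficient zero in every representation and do not increase the coherence.

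The resulting instance has $\kappa\le1+\delta(n)$ and is built in time $\operatorname{poly}(n,N)=2^{o(N)}$. An algorithm with running time $n^{c\lambda(n)}\operatorname{poly}(L)$ would decide $\varphi$ in time
$$2^{c\,g(n)+o(N)}\le2^{(5000c+o(1))N}.$$
For a sufficiently small constant $c>0$, depending only on $c_0$, this contradicts ETH. ∎

## Appendix D. Proof of Theorem 5.2

As in Natarajan (1995), we reduce from the NP-complete problem Exact Cover by 3-Sets. An instance consists of a universe $U$ of size $3m$ and triples $C_1,\dots,C_p\subseteq U$. The question is whether $m$ of the triples partition $U$. We may assume $p>m\ge2$.

Put $b=m^{\lceil2/\gamma\rceil}$ and $k=mb$. Create $n=pb>k$ experts indexed by $(j,\ell)\in[p]\times[b]$. With $\bar\alpha_j=b^{-1}\sum_\ell\alpha_{j\ell}$, define
$$Q(\alpha,\tau)=\sum_{j,\ell}(\alpha_{j\ell}-\bar\alpha_j)^2+\frac b3\sum_{u\in U}\Bigl(\sum_{j:\,u\in C_j}\bar\alpha_j-\tau\Bigr)^2.$$
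Realize $Q$ using Section 2.2. For fixed $\gamma$, this takes polynomial time. The Gram entries are
$$G_{j\ell,j\ell'}=\mathbf 1\{\ell=\ell'\}-\frac1b+\frac b3\cdot\frac3{b^2}=\mathbf 1\{\ell=\ell'\},$$
$$G_{j\ell,j'\ell'}=\frac{|C_j\cap C_{j'}|}{3b}\le\frac1b\qquad(j\ne j').$$
The columns thus have unit norm, and $\kappa\le2m\le m^2\le k^\gamma$.

We have $Q(\alpha,1)=0$ exactly when $\alpha$ is constant on each block and $\sum_{j:\,u\in C_j}\bar\alpha_j=1$ for every $u\in U$. An exact cover gives such a vector with $mb=k$ nonzero entries. Conversely, a $k$-sparse solution has at most $m$ nonzero blocks. Their triples must cover all $3m$ elements, so they form an exact cover.

The optimal residual is zero on yes-instances. On no-instances it is positive, being a minimum of finitely many distances to subspaces that do not contain $y$. Any multiplicative approximation would distinguish the two cases. Finally, $\kappa\le k^\gamma$ implies $\mu\le k^{-1+\gamma}$. ∎
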